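Claude

*Autonomous unpublished manuscript*

RESEARCH ARTICLE

# Regularity conditions for subdifferential calculus and the weights of the summands

We ask for which positive weights a weighted sum of $n\ge2$ proper convex lower semicontinuous functions with intersecting domains fulfills the closedness type regularity condition, the lower semicontinuous type one, and the two subdifferential sum formulae they imply. In finite dimensional spaces each of these four properties holds for all weights or for none. In every infinite dimensional separable Fréchet space the four sets of normalized weights are coanalytic, and every quadruple of coanalytic sets compatible with the known implications occurs. As a byproduct, on every infinite dimensional Banach space there are proper convex lower semicontinuous functions $f$ and $g$ with the same compact domain such that $\partial f+t\partial g$, $t>0$, is maximal monotone exactly when $t$ is rational.

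**Keywords:** Convex subdifferentials, regularity conditions, weighted sums, stable zero duality gap, coanalytic sets

**AMS Subject Classification:** 90C46, 49N15, 47H05, 03E15

## 1. Introduction

The classical regularity conditions for computing the subdifferential of a sum are of interiority type. Closedness type conditions (see [3, 4]) are weaker and characterize stable strong duality. Boţ and Grad [2] considered a still weaker condition, the lower semicontinuity of an infimal value function, which characterizes stable zero duality gap (see also [1]). They showed that each of the last two conditions is equivalent to a formula for the $\varepsilon$-subdifferential and implies a formula for the classical subdifferential.

Sums usually come with weights, as in the problem

$$(P_\lambda)\qquad \inf_{x\in X}\ \{\lambda_1f_1(x)+\dots+\lambda_nf_n(x)\},$$

where the numbers $\lambda_i>0$ may be regularization parameters or scalarization weights. Interiority type conditions are not affected by a change of weights. The conditions of [2] involve the conjugates of the functions $\lambda_if_i$, so they might be. We ask *for which sets of weights these two conditions and the two subdifferential formulae can hold*.

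The closest earlier results we know belong to operator theory. A nonnegative self-adjoint operator is the subdifferential of a quadratic function, and for two such operators $A$ and $B$ the sum formula says that $A+tB$ is self-adjoint on the intersection of their domains. For $-\Delta+t|x|^{-2}$ on $L^2(\mathbb R^3)$ this is true when $t>3/4$ and false when $0<t<3/4$ (cf. [8, 12]). Thus thresholds do occur. In this linear setting the set of good weights is always open, by the closed graph theorem and the Kato–Rellich theorem [5]. We are not aware of any description of this set for general convex functions.

In Section 3 we prove that in finite dimensional spaces the weights never matter. We also show, in any separated locally convex space, that stable zero duality gap for one weight excludes finite positive gaps for all weights. Section 4 contains the main result: in an infinite dimensional separable Fréchet space the only restrictions on the four sets of weights are the known implications and coanalyticity. For instance, a regularity condition may hold for a single normalized weight, or on a set which is not Borel. A characterization of similar flavour, of point spectra by analytic sets, is due to Kaufman [6]. We close with consequences for sums of subdifferential operators and of closed convex sets.

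## 2. Preliminaries

### 2.1. Notions

Let $X$ be a real separated locally convex space. Its dual $X^*$, whose elements we mostly denote by $z$ and $u$, carries the weak\* topology. The symbols $\operatorname{dom}$, $\operatorname{epi}$, $\operatorname{cl}$, $\operatorname{ri}$, $f^*$, $\partial_\varepsilon f$, $\partial f$, $\delta_U$ and $\sigma_U$ have their usual meaning, and $\operatorname{epi}_s(f)=\{(x,r):f(x)<r\}$. Conjugates of functions defined on $X^*$ are taken on $X$.

Fix $n\ge2$. Let $\Delta$ be the unit simplex of $\mathbb R^n$, with vertices $v_1,\dots,v_n$, and let $\Lambda=\{\lambda\in\Delta:\lambda_i>0,\ i=1,\dots,n\}$. A family $f_1,\dots,f_n:X\to\overline{\mathbb R}$ is called *admissible* if its members are proper, convex and lower semicontinuous and $D=\bigcap_i\operatorname{dom}(f_i)$ is nonempty. For such a family and $\lambda\in\Lambda$ put

$$F_\lambda=\sum_i\lambda_if_i,\qquad p_\lambda(z)=\inf\Big\{\sum_i\lambda_if_i^*(u_i):\ u_i\in X^*,\ \sum_i\lambda_iu_i=z\Big\}.$$

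We call a tuple $(u_i)$ as above a *representation* of $z$, and $\sum_i\lambda_if_i^*(u_i)$ its *value*. We study the properties

$$\begin{aligned}
(RC_\lambda)\quad&\textstyle\sum_i\lambda_i\operatorname{epi}(f_i^*)\text{ is closed},\\
(LSC_\lambda)\quad&p_\lambda\text{ is lower semicontinuous},\\
(SF_\lambda)\quad&\textstyle\partial F_\lambda(x)=\sum_i\lambda_i\partial f_i(x)\quad\forall x\in X,\\
(AF_\lambda)\quad&\textstyle\partial F_\lambda(x)=\bigcap_{\eta>0}\sum_i\lambda_i\partial_\eta f_i(x)\quad\forall x\in X.
\end{aligned}$$

For the perturbation function $\Phi(x,y_1,\dots,y_n)=\sum_i\lambda_if_i(x+y_i)$ these are the conditions $(RC)$ and $(LSC)$ of [2] and the conclusions of [2, Theorem 4.3] and [2, Theorem 4.2], respectively. They are unchanged when all weights are multiplied by the same positive number, so the normalization $\lambda\in\Lambda$ loses nothing. The sets of all $\lambda\in\Lambda$ for which they hold are denoted by $W_{RC}$, $W_{LSC}$, $W_{SF}$ and $W_{AF}$.

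A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$, and *coanalytic* if its complement is analytic. Borel sets have both properties. Analytic sets are stable under continuous images, countable unions and countable intersections, and $\Lambda$ has coanalytic subsets which are not Borel (see [7, Section 14]).

A *bounded biorthogonal sequence* is a sequence $(e_j,e_j^*)_{j\ge0}$ in $X\times X^*$ such that $\{e_j:j\ge0\}$ is bounded, $\langle e_j^*,e_j\rangle=1$, and $\langle e_j^*,e_k\rangle=0$ for $j\ne k$.

### 2.2. Results

Let an admissible family be given. The first statement is the special case of [2, Lemmata 2.1 and 2.2] corresponding to the above $\Phi$.

**LEMMA 2.1** *For all $\lambda\in\Lambda$ one has $F_\lambda^*=\operatorname{cl}(p_\lambda)$ and $\operatorname{epi}(F_\lambda^*)=\operatorname{cl}\big(\sum_i\lambda_i\operatorname{epi}(f_i^*)\big)$.*

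Define

$$\begin{aligned}
G_\lambda&=\{z\in X^*:F_\lambda^*(z)<p_\lambda(z)\},\\
N_\lambda&=\{z\in\operatorname{dom}(F_\lambda^*):\text{no representation of }z\text{ has the value }F_\lambda^*(z)\},
\end{aligned}$$

and $R_\lambda=\bigcup_{x\in X}\partial F_\lambda(x)$. Note that $z\in R_\lambda$ if and only if $F_\lambda^*$ has a continuous affine minorant which is exact at $z$.

**LEMMA 2.2** *Let $z\in\partial F_\lambda(x)$. Then $z\in\sum_i\lambda_i\partial f_i(x)$ if and only if $z\notin N_\lambda$, while $z\in\bigcap_{\eta>0}\sum_i\lambda_i\partial_\eta f_i(x)$ if and only if $z\notin G_\lambda$. Moreover,*

$$\begin{aligned}
(RC_\lambda)&\Leftrightarrow N_\lambda=\emptyset,&(SF_\lambda)&\Leftrightarrow N_\lambda\cap R_\lambda=\emptyset,\\
(LSC_\lambda)&\Leftrightarrow G_\lambda=\emptyset,&(AF_\lambda)&\Leftrightarrow G_\lambda\cap R_\lambda=\emptyset.
\end{aligned}$$

*Proof* Every representation $(u_i)$ of $z\in\partial F_\lambda(x)$ satisfies

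$$\sum_i\lambda_if_i^*(u_i)-F_\lambda^*(z)=\sum_i\lambda_i\big[f_i(x)+f_i^*(u_i)-\langle u_i,x\rangle\big].$$

The $i$-th bracket is nonnegative, and it is at most $\eta$ exactly when $u_i\in\partial_\eta f_i(x)$. This gives the first two assertions. As the inclusions "$\supseteq$" in $(SF_\lambda)$ and $(AF_\lambda)$ always hold, the equivalences on the right follow. Those on the left follow from Lemma 2.1. ■

Since $G_\lambda\subseteq N_\lambda$, we recover the known implications in the form

$$W_{RC}\subseteq W_{LSC}\cap W_{SF},\qquad W_{LSC}\cup W_{SF}\subseteq W_{AF}.\tag{1}$$

The next lemma uses the familiar device of restricting the functions to an affine set in which an interiority condition holds. A systematic treatment of such restrictions can be found in [11].

**LEMMA 2.3** *Let $\dim X<\infty$, let $M$ be the affine hull of $D$ and put $g_i=f_i+\delta_M$. For all $\lambda\in\Lambda$, $z\in X^*$ and $x\in X$ one has*

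$$F_\lambda^*(z)=\min\Big\{\sum_i\lambda_ig_i^*(u_i):\sum_i\lambda_iu_i=z\Big\},\qquad\partial F_\lambda(x)=\sum_i\lambda_i\partial g_i(x).$$

*Proof* We have $F_\lambda=\sum_i\lambda_ig_i$ and $D\subseteq\operatorname{dom}(g_i)\subseteq M$. Hence $\emptyset\ne\operatorname{ri}(D)\subseteq\bigcap_i\operatorname{ri}(\operatorname{dom}(g_i))$, which is the hypothesis of the classical sum rules [9, Theorems 16.4 and 23.8]. ■

**LEMMA 2.4** *Let $A_i\subseteq B_i$, $i=1,\dots,n$, be convex subsets of a real vector space. If $\sum_i\lambda_iA_i=\sum_i\lambda_iB_i$ for one choice of positive numbers $\lambda_i$, then this holds for every such choice.*

*Proof* After rescaling the sets we may assume $\sum_iA_i=\sum_iB_i$. Take $\mu_1,\dots,\mu_n>0$, an index $j$ and sets $C_i\in\{A_i,B_i\}$ for $i\ne j$, and put $Q=\sum_{i\ne j}\mu_iC_i$. Choose $m\in\mathbb N$ with $\theta=\mu_j/m<\min_i\mu_i$. By convexity,

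$$\begin{aligned}
\theta B_j+Q&=\theta\Big(B_j+\sum_{i\ne j}C_i\Big)+\sum_{i\ne j}(\mu_i-\theta)C_i\\
&\subseteq\theta\sum_iA_i+\sum_{i\ne j}(\mu_i-\theta)C_i\ \subseteq\ \theta A_j+Q.
\end{aligned}$$

Using this inclusion $m$ times we get $\mu_jB_j+Q\subseteq\mu_jA_j+Q$. Thus in $\sum_i\mu_iB_i$ the sets $B_j$ can be replaced by $A_j$, one after another, without changing the sum. ■

**LEMMA 2.5** *If $X$ contains a bounded set with infinite dimensional linear hull, in particular if $X$ is metrizable and infinite dimensional, then it has a bounded biorthogonal sequence.*

*Proof* We may take the bounded set $B$ absolutely convex. Having chosen $(e_j,e_j^*)$ for $j<m$, pick $e_m\in B\setminus\{0\}$ in the common kernel of these functionals. It is not a linear combination of its predecessors, so the Hahn–Banach theorem provides $e_m^*$. In a metrizable space any linearly independent sequence can be rescaled so that it converges to $0$, which makes it bounded. ■

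## 3. Statements which hold independently of the weights

Throughout this section $f_1,\dots,f_n$ is an admissible family.

**THEOREM 3.1** *If $\dim X<\infty$, then each of the sets $W_{RC}$, $W_{LSC}$, $W_{SF}$ and $W_{AF}$ is either empty or equal to $\Lambda$.*

*Proof* Take $g_i$ as in Lemma 2.3. By Lemmata 2.1 and 2.3, each of the first three properties has the form $\sum_i\lambda_iA_i=\sum_i\lambda_iB_i$, with convex sets $A_i\subseteq B_i$ not depending on $\lambda$:

- for $(RC_\lambda)$, take $A_i=\operatorname{epi}(f_i^*)$ and $B_i=\operatorname{epi}(g_i^*)$;
- for $(LSC_\lambda)$, take $A_i=\operatorname{epi}_s(f_i^*)$ and $B_i=\operatorname{epi}_s(g_i^*)$;
- for $(SF_\lambda)$ at a point $x\in D$, take $A_i=\partial f_i(x)$ and $B_i=\partial g_i(x)$.

Outside $D$ both subdifferential formulae are trivial. Hence Lemma 2.4 settles these three cases.

For the fourth property fix $x\in D$. After a translation and the subtraction of constants we have $x=0$ and $f_i(0)=0$ for all $i$. Then $f_i^*\ge0$ and $\partial F_\nu(0)=\{z:F_\nu^*(z)=0\}$ for $\nu\in\Lambda$. By Lemma 2.2 it is enough to prove, for $\lambda,\mu\in\Lambda$ and every family normalized in this way, that

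$$p_\lambda=0\text{ on }\partial F_\lambda(0)\quad\Longrightarrow\quad p_\mu=0\text{ on }\partial F_\mu(0).\tag{2}$$

We use induction on the dimension of $K=\operatorname{dom}(p_\mu)=\sum_i\mu_i\operatorname{dom}(f_i^*)$.

Assume the left-hand side of (2) and take $z\in\partial F_\mu(0)\subseteq\operatorname{cl}(K)$. If $z\in\operatorname{ri}(K)$, then $p_\mu(z)=\operatorname{cl}(p_\mu)(z)=0$. This covers the case $\dim K=0$. Otherwise there is $d\in X$ such that $\langle\cdot,d\rangle$ is not constant on $K$ and has supremum $\langle z,d\rangle$ there. Put

$$\gamma_i=\sup\{\langle u,d\rangle:u\in\operatorname{dom}(f_i^*)\},\qquad H_i=\{u:\langle u,d\rangle=\gamma_i\},\qquad B_i=\partial g_i(0)\cap H_i.$$

We have $\sum_i\mu_i\gamma_i=\langle z,d\rangle$. Since $\operatorname{dom}(f_i^*)\subseteq\operatorname{dom}(g_i^*)$ and $\sum_i\mu_i\operatorname{dom}(g_i^*)=\operatorname{dom}(F_\mu^*)\subseteq\operatorname{cl}(K)$, the supremum of $\langle\cdot,d\rangle$ on $\operatorname{dom}(g_i^*)$ is also $\gamma_i$. Lemma 2.3 therefore gives

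$$z\in\sum_i\mu_iB_i.\tag{3}$$

Let $\tilde p_\nu$ be defined as $p_\nu$, with $f_i^*+\delta_{H_i}$ in place of $f_i^*$. It equals $p_\nu$ on the hyperplane $\sum_i\nu_iH_i$ and $+\infty$ elsewhere. In particular $\tilde p_\lambda$ vanishes on the nonempty set $\sum_i\lambda_iB_i$, so $\inf(f_i^*+\delta_{H_i})=0$ for all $i$. The functions $\tilde f_i=(f_i^*+\delta_{H_i})^*$ thus form an admissible family with

$$\tilde f_i\le f_i,\qquad\tilde f_i(td)=t\gamma_i\quad\forall t\in\mathbb R.$$

Marking the objects attached to this family by a tilde, we have

$$\sum_i\lambda_iB_i\ \subseteq\ \partial\tilde F_\lambda(0)\ \subseteq\ \partial F_\lambda(0)\cap\sum_i\lambda_iH_i.\tag{4}$$

By the second inclusion the new family satisfies the left-hand side of (2). Since $\operatorname{dom}(\tilde p_\mu)\subseteq K\cap\sum_i\mu_iH_i$ has smaller dimension than $K$, the induction hypothesis yields $\tilde p_\mu=0$ on $\partial\tilde F_\mu(0)$.

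It remains to show that $z\in\partial\tilde F_\mu(0)$. Put $A_i=\partial\tilde g_i(0)$. As $\tilde M\supseteq M\cup\mathbb Rd$, we have $\tilde g_i\le g_i$ and $\tilde g_i(td)=t\gamma_i$ for all $t$, whence $A_i\subseteq B_i$. Lemma 2.3 and the first inclusion in (4) give $\sum_i\lambda_iA_i=\sum_i\lambda_iB_i$. By Lemma 2.4 and (3), $z\in\sum_i\mu_iA_i=\partial\tilde F_\mu(0)$. Hence $0\le p_\mu(z)\le\tilde p_\mu(z)=0$. ■

For the lower semicontinuous type condition, part of this statement survives in arbitrary spaces.

**THEOREM 3.2** *Let $X$ be a separated locally convex space and assume $(LSC_\lambda)$ for some $\lambda\in\Lambda$. Then*

$$p_\mu(z)\in\{F_\mu^*(z),+\infty\}\qquad\forall\mu\in\Lambda\ \ \forall z\in X^*.$$

*If in addition $F_\lambda^*$ is finite everywhere, for instance if $D$ is bounded, then $W_{LSC}=\Lambda$.*

*Proof* Choose $\kappa>0$ and $\theta\in(0,1)$ with $\theta\mu_i<\kappa\lambda_i<\mu_i$ for all $i$, and write $E_i=\operatorname{epi}_s(f_i^*)$. From $\kappa F_\lambda=\theta F_\mu+\sum_i(\kappa\lambda_i-\theta\mu_i)f_i$ and $(LSC_\lambda)$ we obtain

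$$\theta\operatorname{epi}_s(F_\mu^*)+\sum_i(\kappa\lambda_i-\theta\mu_i)E_i\ \subseteq\ \kappa\operatorname{epi}_s(F_\lambda^*)=\sum_i\kappa\lambda_iE_i.$$

Add $\sum_i(\mu_i-\kappa\lambda_i)E_i$ to both sides. As $\sum_i\mu_iE_i=\operatorname{epi}_s(p_\mu)$, the result says that

$$p_\mu(\theta z+(1-\theta)u)\le\theta F_\mu^*(z)+(1-\theta)p_\mu(u)\qquad\forall z,u\in X^*.\tag{5}$$

If $p_\mu(z)<+\infty$, the choice $u=z$ gives $p_\mu(z)\le F_\mu^*(z)$, hence equality.

Now let $F_\lambda^*$ be finite everywhere. The function $F_\mu$ majorizes the sum of $\kappa F_\lambda$ and a continuous affine function, so $F_\mu^*$ is finite everywhere too. Fixing $u\in\operatorname{dom}(p_\mu)$ and varying $z$ in (5), we see that $p_\mu$ is finite everywhere. Thus $p_\mu=F_\mu^*$. ■

## 4. Characterization of the sets of weights in infinite dimensional spaces

**THEOREM 4.1** *Let $X$ be an infinite dimensional separable Fréchet space. Four subsets of $\Lambda$ are the sets $W_{RC}$, $W_{LSC}$, $W_{SF}$ and $W_{AF}$ of some admissible family on $X$ if and only if they are coanalytic and fulfill (1).*

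The necessity follows from (1) and Proposition 4.2, and the sufficiency from Lemma 2.5 and Proposition 4.4.

**PROPOSITION 4.2** *For every admissible family on a separable Fréchet space the four sets of weights are coanalytic.*

*Proof* Let $K_1\subseteq K_2\subseteq\dots$ be the polars of a decreasing base of neighbourhoods of $0$. They are weak\* compact and metrizable, and they cover $X^*$. Fix $m$ and work in the Polish space $\Lambda\times K_m$.

The function $(\lambda,z)\mapsto F_\lambda^*(z)=\sup_{x\in D}\{\langle z,x\rangle-F_\lambda(x)\}$ is lower semicontinuous. Let $p^l(\lambda,z)$ be the infimum of the values of the representations of $z$ which lie in $K_l^n$. By compactness, $p^l$ is lower semicontinuous and the infimum is attained when finite. Hence the sets

$$\begin{aligned}
\{(\lambda,z):z\in G_\lambda\}&=\{(\lambda,z):F_\lambda^*(z)<\inf\nolimits_lp^l(\lambda,z)\},\\
\{(\lambda,z):z\in N_\lambda\}&=\{(\lambda,z):F_\lambda^*(z)<p^l(\lambda,z)\ \forall l\}
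\end{aligned}$$

are Borel. The duality pairing is continuous on $K_m\times X$, so the inequality $F_\lambda(x)+F_\lambda^*(z)\le\langle z,x\rangle$ defines a closed subset of the Polish space $\Lambda\times K_m\times X$. Its projection $\{(\lambda,z):z\in R_\lambda\}$ is analytic. By Lemma 2.2, the complement of each of the four sets of weights is a union over $m$ of projections of analytic sets. ■

The converse rests on the following construction.

**LEMMA 4.3** *Let $(e_j,e_j^*)_{j\ge0}$ be a bounded biorthogonal sequence and let $S\subseteq\Lambda$ be analytic. There is a convex lower semicontinuous function $\chi:\Delta\times X^*\times\mathbb R\to[0,+\infty)$ with the following properties.*

(i) *$\chi(\lambda,z,c)$ depends on $z$ only through the numbers $\langle z,e_j\rangle$, it is nonincreasing in $c$, and $\chi(\lambda,0,c)=0$ for $c\ge0$.*

(ii) *For all $\lambda\in\Lambda$, $z\in X^*$, $c\ge0$ and $\eta>0$ there are $y_1,\dots,y_n$ in the linear hull of $\{e_j^*:j\ge 0\}$ such that*

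$$\sum_k\lambda_ky_k=0,\qquad\chi(v_k,z+y_k,c)\le\chi(\lambda,z,c)+\eta,\quad k=1,\dots,n.$$

*If $c>0$ or $\lambda\notin S$, this holds for $\eta=0$ as well.*

(iii) *For every $\lambda\in S$ there is $\bar\rho>0$ such that $\chi(\lambda,2\bar\rho e_0^*,0)=\bar\rho^2$, the function $z\mapsto\bar\rho\langle z,e_0\rangle-\bar\rho^2$ minorizes $\chi(\lambda,\cdot,0)$, and for all $u_1,\dots,u_n\in X^*$*

$$\sum_k\lambda_k\langle u_k,e_0\rangle=2\bar\rho\quad\Longrightarrow\quad\sum_k\lambda_k\chi(v_k,u_k,0)>\bar\rho^2.$$

*Proof* If $S=\emptyset$, take $\chi=0$. Assume further that $S\ne\emptyset$.

*Step 1: coding $S$.* Let $\Omega$ be the set of sequences $\omega=(\omega_m)_{m\ge1}$ of zeros and ones which are not eventually constant. Being the complement of a countable dense subset of the Cantor space, $\Omega$ is homeomorphic to $\mathbb N^{\mathbb N}$ (see [7, Theorem 7.7]). So there is a continuous surjection $\pi=(\pi_1,\dots,\pi_n):\Omega\to S$.

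Let $\Theta$ be the set of finite binary words ending in $01$, and write $s\prec\omega$ if $s$ is an initial segment of $\omega$. A binary sequence lies in $\Omega$ exactly when it has infinitely many initial segments in $\Theta$. For $s\in\Theta$ and $i=1,\dots,n$ put

$$\ell_{s,i}=\inf\{\pi_i(\omega):\omega\in\Omega,\ s\prec\omega\}\in[0,1].$$

By continuity, $\ell_{s,i}\to\pi_i(\omega)$ when $s\in\Theta$ runs through the initial segments of $\omega\in\Omega$.

Put $q_m=2^{-2^m}$, so that $q_m\le1/4$ and $\sum_{k>m}q_k\le2q_m^2$. For any binary sequence $\omega$ let $\rho(\omega)=\sum_m\omega_mq_m$, and let $Z\subseteq[0,1/2]$ be the compact set of all these numbers. For $s\in\Theta$ of length $m$ write $q_s=q_m$ and $\rho_s=\sum_{k\le m}s_kq_k\in Z$. Looking at the first differing digit we get

$$(\rho(\omega)-\rho_s)^2\le4q_s^4\ \text{ if }s\prec\omega,\qquad(\rho(\omega)-\rho_s)^2\ge q_s^2/4\ \text{ otherwise}.\tag{6}$$

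*Step 2: the function $\chi$.* Relabel the indices $j\ge1$ by the countable set $J=\Theta\times\{1,\dots,n\}$. For $\rho\in Z$ and $j=(s,i)\in J$ consider the continuous affine functions

$$a_\rho(z)=\rho\langle z,e_0\rangle-\rho^2,\qquad b_j(\lambda,z,c)=a_{\rho_s}(z)+q_s^4\langle z,e_j\rangle+q_s^3(\ell_{s,i}-\lambda_i)-c,$$

and let $\chi$ be the supremum of all of them. It is convex and lower semicontinuous. It is finite because $(e_j)$ is bounded, and nonnegative because $a_0=0$. Property (i) follows, since $\rho_s^2\ge q_s^2\ge q_s^3$.

If $\omega\in\Omega$, changing one late digit shows that $\bar\rho=\rho(\omega)$ is approached by points of $Z$ from both sides. Therefore, for such $\bar\rho$,

$$a_{\bar\rho}(z)=\max_{\rho\in Z}a_\rho(z)\quad\Longleftrightarrow\quad\langle z,e_0\rangle=2\bar\rho,\tag{7}$$

and in this case $a_\rho(z)=\bar\rho^2-(\rho-\bar\rho)^2$ for all $\rho\in Z$.

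*Step 3: proof of (ii).* Fix $\lambda\in\Lambda$, $z\in X^*$ and $c\ge0$. For $\eta\ge0$ let

$$J_\eta=\{j=(s,i)\in J:\ b_j(\lambda,z,c)+q_s^3>\chi(\lambda,z,c)+\eta\}.$$

Suppose that $J_\eta$ is finite. Denoting by $v_{k,i}$ the $i$-th coordinate of $v_k$, put

$$y_k=\sum_{j=(s,i)\in J_\eta}q_s^{-1}(v_{k,i}-\lambda_i)\,e_j^*.$$

Then $\sum_k\lambda_ky_k=0$. Passing from $(\lambda,z,c)$ to $(v_k,z+y_k,c)$ changes neither the $a_\rho$ nor the $b_j$ with $j\in J_\eta$, and it raises any other $b_j$ by at most $q_s^3$. So the inequalities in (ii) hold.

For $\eta>0$ the set $J_\eta$ is finite, because its elements satisfy $q_s^3>\eta$. It remains to prove that if $J_0$ is infinite, then $c=0$ and $\lambda\in S$.

Let $L=\sup_j|\langle z,e_j\rangle|$ and $\alpha=\max_{\rho\in Z}a_\rho(z)$. Every $(s,i)\in J_0$ satisfies

$$\big(\chi(\lambda,z,c)-\alpha\big)+c+\big(\alpha-a_{\rho_s}(z)\big)<Lq_s^4+2q_s^3,\tag{8}$$

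and the three terms on the left are nonnegative. Choose a sequence in $J_0$ along which $q_s\to0$ and $\rho_s$ converges to some $\bar\rho=\rho(\omega)\in Z$. Then (8) yields $c=0$ and $\chi(\lambda,z,0)=\alpha=a_{\bar\rho}(z)$. Moreover,

$$\alpha-a_{\rho_s}(z)=|\bar\rho-\rho_s|\cdot|\langle z,e_0\rangle-\bar\rho-\rho_s|.$$

The second factor equals the first if $\langle z,e_0\rangle=2\bar\rho$, and has a positive limit otherwise. In both cases (8) shows that, far enough along the sequence,

$$(\bar\rho-\rho_s)^2\le\alpha-a_{\rho_s}(z)<q_s^2/4.$$

By (6) all these words $s$ are initial segments of $\omega$. Consequently $\omega\in\Omega$, and (7) and (6) improve the estimate to $\alpha-a_{\rho_s}(z)\le4q_s^4$.

For these words and *every* $i\in\{1,\dots,n\}$, the inequality $b_{(s,i)}(\lambda,z,0)\le\chi(\lambda,z,0)=\alpha$ now gives

$$\ell_{s,i}-\lambda_i\le(4+L)q_s.$$

In the limit, $\pi_i(\omega)\le\lambda_i$ for all $i$. Both vectors belong to $\Delta$, so $\lambda=\pi(\omega)\in S$.

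*Step 4: proof of (iii).* Let $\lambda=\pi(\omega)$ with $\omega\in\Omega$, and put $\bar\rho=\rho(\omega)>0$ and $z=2\bar\rho e_0^*$. Then $\max_\rho a_\rho(z)=\bar\rho^2$ and

$$b_{(s,i)}(\lambda,z,0)=\bar\rho^2-(\rho_s-\bar\rho)^2+q_s^3(\ell_{s,i}-\lambda_i).$$

If $s\prec\omega$, then $\ell_{s,i}\le\lambda_i$. Otherwise $(\rho_s-\bar\rho)^2\ge q_s^2/4\ge q_s^3$. Hence $\chi(\lambda,z,0)=\bar\rho^2$. The minorant in (iii) is $a_{\bar\rho}$.

Now let $\sum_k\lambda_k\langle u_k,e_0\rangle=2\bar\rho$. Then

$$\sum_k\lambda_k\chi(v_k,u_k,0)\ge\sum_k\lambda_ka_{\bar\rho}(u_k)=\bar\rho^2.$$

Suppose that equality holds. Then $\chi(v_1,u_1,0)=a_{\bar\rho}(u_1)$, so $\langle u_1,e_0\rangle=2\bar\rho$ by (7). For $s\in\Theta$ with $s\prec\omega$, the inequality $b_{(s,2)}(v_1,u_1,0)\le\bar\rho^2$ and (6) give

$$\langle u_1,e_{(s,2)}\rangle\le4-\ell_{s,2}/q_s.$$

As $s$ grows, $\ell_{s,2}\to\lambda_2>0$, so the right-hand side tends to $-\infty$. This contradicts the boundedness of $(e_j)$. ■

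*Remark 1* The number $\langle z,e_0\rangle$ selects a binary sequence, and the terms of order $q_s^3$ compare the weight it encodes with $\lambda$. The other coordinates of $z$ enter at the order $q_s^4$, so they cannot spoil the comparison for long words. The words which are not initial segments of the selected sequence are suppressed at the order $q_s^2$.

**PROPOSITION 4.4** *Let $X$ be a separated locally convex space with a bounded biorthogonal sequence. Any four coanalytic subsets of $\Lambda$ fulfilling (1) are the sets $W_{RC}$, $W_{LSC}$, $W_{SF}$ and $W_{AF}$ of an admissible family on $X$.*

*Proof* Denote the complements of the given sets by $S_T$, $T\in\{RC,LSC,SF,AF\}$. They are analytic, and

$$S_{AF}\subseteq S_{LSC}\cap S_{SF},\qquad S_{LSC}\cup S_{SF}\subseteq S_{RC}.\tag{9}$$

Split the biorthogonal sequence into two pairs $(e_c,e_c^*)$, $(e_r,e_r^*)$ and four disjoint infinite subsequences, one for each $T$. Let $\chi_T$ be given by Lemma 4.3 for $S_T$ and the corresponding subsequence, whose initial pair we call $(e_T,e_T^*)$. Write $c(z)=\langle z,e_c\rangle$ and $r(z)=\langle z,e_r\rangle$. For $(\lambda,z)\in\Delta\times X^*$ define

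$$\Psi(\lambda,z)=\chi_{SF}(\lambda,z,0)+\chi_{RC}(\lambda,z,c(z))-\sqrt{c(z)}$$

if $c(z)\ge0$ and

$$\chi_{AF}(\lambda,z,0)\le r(z),\qquad\chi_{LSC}(\lambda,z,c(z))\le r(z),\tag{10}$$

and $\Psi(\lambda,z)=+\infty$ otherwise. This function is jointly convex and lower semicontinuous, $\Psi(\lambda,0)=0$, and

$$\Psi(\lambda,z)\ge-(1+c(z))/2.\tag{11}$$

Put $f_k=\Psi(v_k,\cdot)^*$. By (11) all these functions are finite at $-e_c/2$. They form an admissible family with $f_k^*=\Psi(v_k,\cdot)$, and joint convexity gives $p_\lambda\ge\Psi(\lambda,\cdot)$.

*The conjugate of $F_\lambda$.* Fix $\lambda\in\Lambda$ and $z$ with $\Psi(\lambda,z)<+\infty$. Call $T$ *exact* if $\lambda\notin S_T$, or if $T\in\{RC,LSC\}$ and $c(z)>0$. Apply Lemma 4.3(ii) to each $\chi_T$, at the arguments with which it occurs in $\Psi$, taking $\eta=0$ for exact $T$ and a small $\eta>0$ otherwise. With the resulting vectors $y_k^T$ put $u_k=z+\sum_Ty_k^T$.

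This is a representation of $z$. By biorthogonality, $c(u_k)=c(z)$ and $r(u_k)=r(z)$, and $\chi_T$ is not affected by $y_k^{T'}$ for $T'\ne T$. Therefore:

(a) if all four $T$ are exact, then $z$ has a representation of value $\Psi(\lambda,z)$;

(b) if $AF$ and $LSC$ are exact, or if both inequalities in (10) are strict, then $p_\lambda(z)=\Psi(\lambda,z)$.

By (b), $p_\lambda(z+te_r^*)=\Psi(\lambda,z)$ for all $t>0$. Letting $t\downarrow0$ and using Lemma 2.1 we obtain

$$F_\lambda^*=\Psi(\lambda,\cdot).$$

*The properties hold outside the sets $S_T$.* We use (9) and Lemma 2.2. If $\lambda\notin S_{RC}$, then $N_\lambda=\emptyset$ by (a). If $\lambda\notin S_{LSC}$, then $G_\lambda=\emptyset$ by (b).

Next, if $z\in\operatorname{dom}(F_\lambda^*)$ and $c(z)=0$, then Lemma 4.3(i) gives $F_\lambda^*(z+te_c^*)\le F_\lambda^*(z)-\sqrt t$ for all $t>0$, so $z\notin R_\lambda$. Hence $RC$ and $LSC$ are exact at every $z\in R_\lambda$. It follows from (a) that $N_\lambda\cap R_\lambda=\emptyset$ for $\lambda\notin S_{SF}$, and from (b) that $G_\lambda\cap R_\lambda=\emptyset$ for $\lambda\notin S_{AF}$.

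*The properties fail on the sets $S_T$.* Let $\lambda\in S_T$ and let $\bar\rho$ be provided by Lemma 4.3(iii) for $\chi_T$. Note that when $c(z)=0$, every representation $(u_k)$ of $z$ with finite value has $c(u_k)=0$ for all $k$.

If $T=RC$, take $z=2\bar\rho e_T^*$. Then $F_\lambda^*(z)=\bar\rho^2$, while every representation has a larger value, by Lemma 4.3(iii) and $\chi_{SF}\ge0$. Thus $z\in N_\lambda$.

If $T=LSC$, take $z=2\bar\rho e_T^*+\bar\rho^2e_r^*$. Then $F_\lambda^*(z)=0$. By (10), a representation of finite value would satisfy $\sum_k\lambda_k\chi_T(v_k,u_k,0)\le r(z)=\bar\rho^2$, contrary to Lemma 4.3(iii). Thus $z\in G_\lambda$.

If $T=SF$, take $z=2\bar\rho e_T^*+e_c^*$. Then $F_\lambda^*(z)=\bar\rho^2-1$. Every representation has a larger value, by Lemma 4.3(iii), the inequality $\chi_{RC}\ge0$ and the concavity of the square root. The affine minorant $u\mapsto\bar\rho\langle u,e_T\rangle-\bar\rho^2-(1+c(u))/2$ of $F_\lambda^*$ is exact at $z$. Thus $z\in N_\lambda\cap R_\lambda$.

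If $T=AF$, take $z=2\bar\rho e_T^*+\bar\rho^2e_r^*+e_c^*$. Then $F_\lambda^*(z)=-1$, so the minorant in (11) is exact at $z$. As in the case $T=LSC$, (10) forces $p_\lambda(z)=+\infty$. Thus $z\in G_\lambda\cap R_\lambda$. ■

This completes the proof of Theorem 4.1.

*Remark 2* The duality gaps exhibited in the proof are infinite. By Theorem 3.2 this is unavoidable as soon as $W_{LSC}\ne\emptyset$.

Theorem 3.2 also shows that a nontrivial set $W_{LSC}$ requires $D$ to be unbounded. The closedness type condition behaves differently.

**THEOREM 4.5** *Let $X$ be an infinite dimensional Fréchet space and $W\subseteq\Lambda$ a coanalytic set. There is an admissible family whose members have the same compact domain and are bounded on it, such that*

$$W_{RC}=W_{SF}=W,\qquad W_{LSC}=W_{AF}=\Lambda.$$

*Proof* For $W=\Lambda$ take $f_k=\delta_{\{0\}}$. Otherwise let $\chi$ be the function constructed in Lemma 4.3 for $S=\Lambda\setminus W$, and put $f_k=\chi(v_k,\cdot,0)^*$. The set

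$$P=\{\rho e_0:\rho\in Z\}\cup\{\rho_se_0+q_s^4e_j:j=(s,i)\in J\}$$

is relatively compact, because $q_s^4e_j\to0$. Hence its closed convex hull $Q$ is compact. From $|\chi(v_k,\cdot,0)-\sigma_P|\le1$ we get $\delta_Q-1\le f_k\le\delta_Q+1$.

By joint convexity and Lemma 4.3(ii), $p_\lambda=\chi(\lambda,\cdot,0)$ for every $\lambda\in\Lambda$. So $(LSC_\lambda)$ always holds, and the same lemma gives $N_\lambda=\emptyset$ for $\lambda\in W$. For $\lambda\in S$, Lemma 4.3(iii) shows that $2\bar\rho e_0^*\in N_\lambda\cap R_\lambda$. The conclusion follows from Lemma 2.2. ■

For the last two statements we take $n=2$ and identify $\Lambda$ with $(0,+\infty)$ through the homeomorphism $t=\lambda_2/\lambda_1$.

**COROLLARY 4.6** *Let $X$ be an infinite dimensional Banach space and $W\subseteq(0,+\infty)$ a coanalytic set. There are proper convex lower semicontinuous functions $f$ and $g$ on $X$ with the same compact domain such that, for $t>0$, the operator $\partial f+t\partial g$ is maximal monotone if and only if $t\in W$.*

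*Proof* The graph of $\partial f+t\partial g$ is contained in that of $\partial(f+tg)$, which is maximal monotone by Rockafellar's theorem [10]. So the former operator is maximal monotone exactly when the two coincide, and Theorem 4.5 applies. ■

**COROLLARY 4.7** *Let $Y$ be a normed space.*

(i) *If $\dim Y<\infty$ and $C_1,C_2\subseteq Y$ are nonempty closed convex sets, then $C_1+tC_2$ is closed either for all $t>0$ or for none.*

(ii) *If $\dim Y=\infty$ and $W\subseteq(0,+\infty)$ is coanalytic, then there are nonempty closed convex sets $C_1,C_2\subseteq Y$ such that, for $t>0$, the set $C_1+tC_2$ is closed if and only if $t\in W$.*

*Proof* (i) Apply Theorem 3.1 to $f_k=\sigma_{C_k}$, for which $p_\lambda=\delta_{\lambda_1C_1+\lambda_2C_2}$.

(ii) Let $X$ be $Y^*$ with its weak\* topology, so that $X^*=Y$ and Lemma 2.5 applies. Set aside one pair $(e_r,e_r^*)$ of a bounded biorthogonal sequence, and apply Lemma 4.3 to the remaining pairs and to the complement $S$ of $W$. For $\lambda\in\Delta$ the set

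$$C(\lambda)=\{z\in Y:\chi(\lambda,z,0)\le\langle z,e_r\rangle\}$$

is closed and convex and contains $0$. Put $C_k=C(v_k)$. For $\lambda\in\Lambda$ convexity gives $\lambda_1C_1+\lambda_2C_2\subseteq C(\lambda)$, with equality for $\lambda\notin S$ by Lemma 4.3(ii).

If $\lambda\in S$, then $z=2\bar\rho e_0^*+\bar\rho^2e_r^*$ does not belong to $\lambda_1C_1+\lambda_2C_2$, by Lemma 4.3(iii). However, $z+\eta e_r^*$ does for every $\eta>0$, by Lemma 4.3(ii). Hence this sum is not closed. ■

*Remark 3* In Corollaries 4.6 and 4.7(ii) one may take for $W$ the set $\{1\}$, its complement, the positive rationals or the positive irrationals. Theorem 3.1, Lemma 2.5 and Proposition 4.4 also show that a metrizable locally convex space is finite dimensional if and only if any one of the four properties is independent of the weights for all admissible families on it.

*Remark 4* In Theorem 4.1 separability and completeness are needed only for Proposition 4.2. We do not determine which further sets of weights can occur without these assumptions.
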